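# One unstable mode versus two: decidability of complete symbolic models of bounded single-input linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A symbolic model is fully complete if it is approximately bisimilar to the plant without any trimming of the input set. We ask when a bounded input linear system has a fully complete model, finite or not, on which fixed point (μ-calculus) specifications can be decided. Consider a stabilizable single-input system with algebraic coefficients and no eigenvalue on the imaginary axis. Let it start at the origin, with an input in $[-1,1]$ held constant over a rational sampling period. We prove that the answer depends only on the number $d$ of unstable eigenvalues. For $d=0$, finite models are known to exist. For $d=1$, no countable model is fully complete, but an automaton with one real register is both fully complete and decidable. For $d\ge2$, every fully complete model is undecidable, however coarse its precision. This holds for each individual system. For planar systems the proof uses only bounded observation regions, and any positive trimming makes the corresponding problem decidable.

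## 1 Introduction

Symbolic abstraction replaces a control system by a model on which specifications can be checked algorithmically. Adimoolam [1] separates three requirements on the relation between the two.

1. Proximity: related states have outputs within $\epsilon$ of each other.
2. Soundness: the plant can match every move of the model.
3. Completeness: the model can match every move of the plant.

Together they form an approximate bisimulation [2]. For unstable linear systems with bounded input, [1] obtains completeness after trimming the input set by a small margin, and regards instability as the obstacle to full completeness.

Is this margin a weakness of grid models, which a better kind of model could remove? A lower bound on the number of states cannot answer this. Timed automata, for instance, have uncountably many states and are still useful abstractions. We therefore allow any model, and require only that fixed point specifications be decidable on it. We call such a model *effective*.

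For the systems described in the abstract we obtain the following classification at every precision $\epsilon>0$ (Result 6.2).

| Unstable modes | Finite fully complete model | Effective fully complete model |
|---|---|---|
| $0$ | yes | yes |
| $1$ | no, not even a countable one | yes |
| $2$ or more | no | no |

The last row also applies to the discrete-time system
$$x_1'=2x_1+u,\qquad x_2'=3x_2+u,\qquad |u|\le1 .$$
This system has no switching, guards or state constraints. Nevertheless the halting problem reduces to model checking on any model approximately bisimilar to it.

### Related Work

Finite approximately bisimilar models exist for stable linear systems [3] and, on bounded regions, for incrementally stable systems [4]. An example in [4] shows that an unstable system need not have a countable model. Proposition 4.1 is a version of that observation for systems with inputs. Controllable linear systems with unbounded inputs have finite bisimulations for suitably adapted observations [5].

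Without stability, the usual course is to weaken the relation. Tabuada [6] uses feedback to obtain approximate simulations, and [1] adds trimming. Liu obtains completeness up to a perturbation of the dynamics [7], or under controllability along a trajectory [8]. Saoud et al. [9] enclose a monotone system between two models.

Undecidability is known for planar piecewise affine maps [10], for reachability of linear systems with nonconvex input sets [11], and for stability of linear model predictive control [12]. These results concern exact questions about systems constructed to carry a computation. Henzinger and Raskin [13] show that undecidability for timed and rectangular automata survives a tolerance on trajectories. Their automata have guards and resets. Here the plant is an arbitrary given member of a class of linear systems, and every observation may be wrong by an arbitrarily large fixed amount.

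### Our approach

- With one unstable mode we keep that mode exactly and quantize the others. Predecessor sets are then unions of intervals of a fixed length. Fixed points therefore have boundedly many endpoints, which quantifier elimination can find.
- With two unstable modes, expansion magnifies small differences until they can be observed, and the input bound provides an exact reference. From coarse observations we define exact rays issuing from a saturated equilibrium. This is the main step.
- Moving around a cycle of these rays multiplies the state by a constant. Two multiplicatively independent constants generate a grid on one ray, on which a least fixed point draws the run of a Turing machine. Storing two integers as exponents is Minsky's device [14].

## 2 Notation

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The open and closed discs of radius $c$ about the origin are $D_c$ and $\overline D_c$. A ray does not contain its apex. "Near $p$" means on some neighborhood of $p$.

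## 3 Fully complete and effective models

We consider the transition system
$$x\to Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in U=[-1,1]^m. \tag{1}$$
It arises from $\dot x=A_cx+B_cu$ by holding the input for a period $\tau$, with $A=e^{\tau A_c}$ and $B=\int_0^\tau e^{sA_c}B_c\,ds$. In contrast to the analog system of [1], the input is held and its bound is attained.

An *unstable mode* is an eigenvalue of $A$ of modulus greater than $1$. Their number, with multiplicity, is $d$. The system is *hyperbolic* if no eigenvalue has modulus $1$.

The entries of $A$ and $B$ are assumed to be computable reals. Let $\mathbb F\subset\mathbb R$ be the real closure of the field they generate. For a fixed system, the arithmetic and order of $\mathbb F$ are computable. Indeed, the polynomial relations among the entries form a finitely generated ideal, which gives a zero test. Signs of nonzero elements are found by approximation, and Tarski's procedure [15] handles the real closure.

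**Definition 3.1.** A *model* consists of a set $Q$, a transition relation on $Q$, an output map $H:Q\to\mathbb R^n$ and an initial state $q_0$. It is *fully complete at $x_0$ with precision $\epsilon$* if some relation $\mathcal R\subset\mathbb R^n\times Q$ contains $(x_0,q_0)$ and satisfies, for all $(x,q)\in\mathcal R$:

1. $\|x-H(q)\|\le\epsilon$;
2. if $q\to q'$, then $x\to x'$ for some $x'$ with $(x',q')\in\mathcal R$;
3. if $x\to x'$, then $q\to q'$ for some $q'$ with $(x',q')\in\mathcal R$.

As in [1,6], matching moves need not use the same input.

Specifications are formulas of the modal μ-calculus [16]. An *atom* is a closed convex polyhedron $P$ with coefficients in $\mathbb F$. It holds at $q$ if $H(q)\in P$. Formulas are built from atoms and variables using $\wedge$, $\vee$, negation of closed formulas, least and greatest fixed points $\mu X$ and $\nu X$, and the operators
$$\Diamond S=\{\text{states with some successor in }S\},\qquad \Box S=\{\text{states with all successors in }S\}.$$
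Simultaneous fixed points are abbreviations. Without loss of generality formulas are *guarded*, meaning that a modal operator separates each bound variable from its binder.

**Definition 3.2.** A model is *effective* if an algorithm decides whether a given closed formula holds at $q_0$.

On the plant we give a formula $\varphi$ an *inner value* $\varphi^-$ and an *outer value* $\varphi^+$. For an atom, $P^-$ consists of the points whose closed $\epsilon$-ball lies in $P$, and $P^+$ of those whose closed $\epsilon$-ball meets $P$. The set $(\neg\varphi)^\pm$ is the complement of $\varphi^\mp$. All other operators have their usual meaning in (1). Always $\varphi^-\subset\varphi^+$.

The following transfer principle is standard; compare [17].

**Proposition 3.3.** *If $(x,q)\in\mathcal R$, then $x\in\varphi^-$ implies that $\varphi$ holds at $q$, and this implies $x\in\varphi^+$.*

*Proof.* Consider pairs of sets $S\subset\mathbb R^n$, $S'\subset Q$ such that $x\in S$ and $(x,q)\in\mathcal R$ imply $q\in S'$. Condition 1 gives this property for atoms. It is preserved by arbitrary unions and intersections, by $\Diamond$ (condition 3) and by $\Box$ (condition 2). Transfinite iteration extends it to fixed points. The second implication is symmetric, and negation exchanges the two. ∎

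## 4 Complete models with one unstable mode

**Proposition 4.1.** *If $(A,B)$ is stabilizable and $d\ge1$, every fully complete model is uncountable.*

*Proof.* Suppose $x$ and $\tilde x$ are related to the same state, and put $W_k=\sum_{i<k}A^iBU$. By conditions 3 and 2, every point of $A^kx+W_k$ is within $2\epsilon$ of $A^k\tilde x+W_k$. Comparing the extreme values of each coordinate gives $\|A^k(x-\tilde x)\|\le2\epsilon$ for all $k$. Hence $\ell x=\ell\tilde x$ for a complex left eigenvector $\ell$ of an unstable mode. Stabilizability gives $\ell B\ne0$, so $\ell$ takes uncountably many values on the successors of $x_0$. Each successor is related to some state. ∎

**Theorem 4.2.** *Let (1) be stabilizable and hyperbolic, with any number of inputs and $d\le1$. For every $\epsilon>0$ and $x_0\in\mathbb F^n$ there is an effective fully complete model at $x_0$ with precision $\epsilon$. It is finite if $d=0$. If $d=1$, its state set is $\mathbb R\times Q_0$ with $Q_0$ finite.*

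*Proof.* We treat $d=1$. Omitting $z$ below gives the known construction for $d=0$.

*The model.* Write $x=zv+y$, where $v\in\mathbb F^n$ is an unstable eigenvector and $y$ lies in the stable subspace. Then
$$z'=az+cu,\qquad y'=Ay+B_su,\qquad |a|>1,\quad c\ne0 .$$
On the stable subspace choose a norm with $\|y\|\le|y|_s$ and $|Ay|_s\le\kappa|y|_s$, where $\kappa<1$. Put $\eta=(1-\kappa)\epsilon/2$.

Divide $U$ into equal closed cubes $U_j$, with centers $u_j$, on which $|B_s(u-u_j)|_s\le\eta$. Let $[y]$ denote rounding, with error at most $\eta$, to a lattice over $\mathbb F$ in the stable subspace. Starting from $[y_0]$, the maps $q\mapsto[Aq+B_su_j]$ generate a bounded, hence finite, set $Q_0$. Define
$$(z,q)\to(z',[Aq+B_su_j])\quad\text{for }z'\in az+cU_j,\qquad H(z,q)=zv+q .$$
Relate $zv+y$ to $(z,q)$ when $|y-q|_s\le\epsilon$. Both systems can use the same $u\in U_j$, after which the error is at most $\kappa\epsilon+2\eta=\epsilon$. So the model is fully complete.

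*A bound on fixed points.* Fix a formula. Choose $L$ so that $(|a|-1)L\ge\max_U|cu|$ and all finite endpoints of the atoms, on all fibres $\mathbb R\times\{q\}$, lie in $[-L,L]$. Call a set *regular* if each of its fibres contains or misses each of the half-lines $z>L$ and $z<-L$.

For each $j$, all successors of one such half-line lie in a single such half-line. Regular sets are therefore closed under $\Diamond$. They are also closed under complements and arbitrary unions, and hence under all our operators.

The *size* of a set is the largest number of boundary points of a fibre. Every fibre of $\Diamond S$ is a union of intervals of length $h=\operatorname{length}(cU_j)/|a|>0$. If $S$ is regular, the size of $\Diamond S$ is thus at most $N_0=\lceil4L/h\rceil+2$, however complicated $S$ is.

Let $\psi$ be a subformula of length $l$ whose free variables have regular values. By induction, its value is a Boolean combination of at most $l$ sets, each of which is an atom, a free variable occurring outside all modalities, or $\Diamond S$ with $S$ regular. For a fixed point, apply the induction hypothesis to its body evaluated at that fixed point; the bound variable is guarded and so does not appear in the combination. Consequently, if the free variables have size at most $N$, the value has size at most $l\max(N,N_0)$.

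*The decision procedure.* Sets of bounded size are coded by finitely many reals and bits. By induction on $\psi$, for every $N$, we construct a first-order formula over the ordered field of reals that relates codes of the free variables to codes of the value. This is immediate for atoms and for the Boolean and modal operators. A least or greatest fixed point obeys the size bound. It is therefore the least or greatest among the regular fixed points obeying that bound, which is a first-order condition on codes. Tarski's procedure now decides whether the initial state belongs to the value. ∎

## 5 Exact sets from approximate observations

In Sections 5 and 6 we assume that $m=1$, that $(A,B)$ is stabilizable, and that one of the following holds.

- **(R)** $A$ has two real eigenvalues greater than $1$, counted with multiplicity.
- **(C)** $A$ has an eigenvalue $re^{i\theta}$ with $r>1$ and $\theta/\pi$ irrational.

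The precision $\epsilon>0$ is arbitrary and fixed.

### 5.1 Reduction to the plane

The two eigenvalues in (R), or the conjugate pair in (C), belong to an invariant plane of $A^{\mathsf T}$. This gives a linear surjection $\Pi:\mathbb R^n\to\mathbb R^2$ over $\mathbb F$ with $\Pi A=\bar A\Pi$. Put $b=\Pi B$. The pair $(\bar A,b)$ is controllable by the eigenvector test.

We use only atoms that are preimages of bounded polygons. Since $\Pi$ maps the successors of a state onto the successors of its image, all inner and outer values can be computed in the plane. There the observation error is at most some $\epsilon'$ in the Euclidean norm.

Rename $\bar A$ as $A$, move the origin to the equilibrium for $u=-1$, and put $w=u+1$. The system becomes
$$x\to Ax+wb,\qquad w\in[0,2]. \tag{2}$$
Let $x_c$ be the old origin. Every point of the plane is reachable from $x_c$: two steps reach a neighborhood of $x_c$, and $w=1$ expands that neighborhood about $x_c$.

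For $k\ge0$ define
$$v_k=-A^{-k}b,\qquad R_k=\{sv_k:s>0\}.$$
Then $\Diamond S=A^{-1}(S+[0,2]v_0)$.

Let $[\cdot,\cdot]$ be the alternating bilinear form with $[v_0,v_1]=1$. Let $\kappa_1,\kappa_2$ be the eigenvalues of $A^{-1}$, and put $\Delta=\kappa_1\kappa_2>0$. By the Cayley–Hamilton theorem, for $j\geq1$,
$$\lambda_j:=[v_0,v_j]=\sum_{i=0}^{j-1}\kappa_1^i\kappa_2^{\,j-1-i},\qquad v_j=\lambda_jv_1+\Delta\lambda_{j-1}b, \tag{3}$$
where $\lambda_0=0$. In case (R), $\lambda_j>0$. In case (C), $\lambda_j=r^{1-j}\sin j\theta/\sin\theta\ne0$.

### 5.2 Tests and sharp sets

**Proposition 5.1.** *Let $K\subset O\subset\mathbb R^2$, with $K$ nonempty, compact and convex, and $O$ open. There is a formula $\operatorname{test}(K,O)$ whose inner value contains $K$ and whose outer value lies in $O$.*

*Proof.* Some convex polygon inside $O$ contains $K$ in its interior. Taking a conjunction, we may assume $O=\{\ell x<c\}$. Choose $N$ with
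$$|\ell A^{-N}|(2\epsilon'+1)<c-\max_K\ell .$$
Let $y_*$ minimize $\ell A^{-N}$ on $W=\sum_{i<N}[0,2]A^ib$. Choose a rational convex polygon $P$ with
$$A^NK+y_*+\overline D_{\epsilon'}\subset P\subset A^NK+y_*+\overline D_{\epsilon'+1}.$$
The inner value of $\Diamond^NP$ contains $K$. If $x$ is in its outer value, then $A^Nx+y=A^Nk+y_*+\delta$ with $y\in W$, $k\in K$ and $|\delta|\le2\epsilon'+1$. Applying $\ell A^{-N}$ gives $\ell x<c$. ∎

A *window* at $p$ is a test formed from two concentric discs about $p$.

**Definition 5.2.** A set $S$ is *exact* if $\varphi^-=\varphi^+=S$ for some closed formula $\varphi$. It is *sharp at $p$* if these equalities hold near $p$.

The sets sharp at $p$ form a Boolean algebra. Conjoining a small window, we may also arrange that $\varphi^+\subset S$ everywhere. We then call $\varphi$ a *witness* for $S$. In particular, a singleton that is sharp at its own point is exact.

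**Theorem 5.3.** *For every $k\ge1$, the ray $R_k$ is sharp at $0$ and the singleton $\{2v_k\}$ is exact.*

We prove the two cases separately.

### 5.3 Real modes

Assume (R). Then $[v_i,v_j]=\Delta^i\lambda_{j-i}>0$ for $i<j$. Put $O_k=\{x:[v_k,x]<0\}$. This open half-plane is stable under adding nonnegative multiples of $v_0$, so
$$\Diamond(p+O_k)=A^{-1}p+O_{k+1}. \tag{4}$$
Let $z$ be a left eigenvector of $A$ with $z(b)=1$. Then $z(v_k)<0$ for all $k$.

*Step 1: the states that can stay bounded.* These form the compact convex set $Z=\sum_{k\ge1}[0,2]v_k$, with center $x_c$. It misses $O_1$ and lies in $\{z\le0\}$. For a bounded open $O\supset Z$, both values of
$$\zeta=\nu X.(\operatorname{test}(Z,O)\wedge\Diamond X)$$
equal $Z$. Both values of
$$\zeta^\circ=\mu X.(\operatorname{test}(\{x_c\},\operatorname{int}Z)\vee\Diamond X)$$
equal $\operatorname{int}Z$. Indeed, $\Diamond\operatorname{int}Z$ is an open subset of $Z$. Conversely, the states that can reach $x_c$ form the set $x_c+\bigcup_N\sum_{k=1}^N[-1,1]v_k$. This set is convex and dense in $Z$, so it contains $\operatorname{int}Z$.

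*Step 2: detecting one side of $R_k$.* The ray $E=O_0\cap\{z=0\}$ is an eigenray, with some eigenvalue $a>1$. Hence $E=A^{-1}E\subset O_1$. Choose $c>0$ with $\operatorname{cone}(v_1,v_2)\cap D_{2c}\subset Z$. Put $K=\{x\in E:c\le|x|\le ac\}$ and
$$\gamma=\mu X.\Big(\operatorname{test}(K,O_1)\vee\big(\operatorname{test}(\overline D_c,D_{2c})\wedge\neg\zeta\wedge\Diamond X\big)\Big).$$
We have $\Diamond O_1=O_2$ and $O_2\setminus O_1\subset\operatorname{cone}(v_1,v_2)$. So the outer operator maps $O_1$ into itself, and $\gamma^+\subset O_1$.

Under $w=0$, a point of $E\cap\overline D_c$ stays outside $Z$ and reaches $K$. It therefore lies in $\gamma^-$. If $x\in O_1$ is small and $z(x)\le0$, the admissible input $w=-z(Ax)$ takes $x$ into $E\cap\overline D_c$. Thus $x\in\gamma^-$ too.

Put $\gamma_k=\Diamond^{k-1}\gamma$. Using (4) for the first inclusion and $w=0$ for the second, we get
$$\gamma_k^+\subset O_k,\qquad \gamma_k^-\supset O_k\cap\{z\le0\}\ \text{ near }0. \tag{5}$$

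*Step 3: the rays.* Near $0$, both values of $\zeta\wedge\neg\zeta^\circ\wedge\gamma_2$ equal $\partial Z\cap O_2=R_1$.

Suppose $\varphi_k$ is a witness for $R_k$. The inner value of $\Diamond\varphi_k$ contains $R_{k+1}$ near $0$. Its outer value lies in $R_{k+1}+[0,2]v_1$. Points of this set off $R_{k+1}$ belong to $O_{k+1}\cap\{z\le0\}$, whereas $R_{k+1}$ misses $O_{k+1}$. By (5), the formula $\Diamond\varphi_k\wedge\neg\gamma_{k+1}$ shows that $R_{k+1}$ is sharp.

*Step 4: the points.* Let $\chi$ be the conjunction of $\neg\zeta\wedge\neg\gamma$ with a small window at $0$. By (5), $\chi^-$ contains $-R_0$ near $0$, and $\chi^+$ misses $R_0\cup\{0\}$.

Put $p=2v_1$. The set $Z$ lies in $p+\operatorname{cone}(-v_1,v_2)$ and contains $[0,2]v_1+[0,2]v_2$, so it coincides with that cone near $p$. Thus, near $p$, the boundary $\partial Z$ consists of $p$, $p-R_1$ and $p+R_2$. The input $w=2$ maps these to $0$, $-R_0$ and $R_1$ respectively. All successors of $p$ lie in $R_0\cup\{0\}$. Hence both values of
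$$\zeta\wedge\neg\zeta^\circ\wedge\neg\Diamond(\varphi_1\vee\chi)$$
equal $\{p\}$ near $p$, and $\{p\}$ is exact.

Near $p$, the complement of $Z$ is $p+(O_1\cup O_2)$. Let $\sigma$ be a witness for this set at $p$. By (4), and using $w=0$, the formula $\Diamond^j\sigma$ is a witness for $2v_{j+1}+(O_{j+1}\cup O_{j+2})$ at $2v_{j+1}$. This set contains every point of the exact set
$$\Diamond^j\{p\}=2v_{j+1}+\sum_{i=1}^j[0,2]v_i$$
except $2v_{j+1}$. Taking the difference proves Theorem 5.3 in case (R). ∎

### 5.4 Oscillating modes

Assume (C). Choose coordinates over $\mathbb F$ in which $b=(0,1)$ and $rA^{-1}$ is rotation by $\theta$. With $n_\xi=(\cos\xi,\sin\xi)$,
$$n_\xi\cdot(Ax+wb)=r\,n_{\xi+\theta}\cdot x+w\sin\xi. \tag{6}$$
So the half-plane $n_\xi\cdot x\le0$ is pulled back under $A$ by $\Diamond$ if $\sin\xi>0$, and by $\Box$ if $\sin\xi<0$. The required sequence of modalities is not periodic. We close it into a finite system by regenerating the normals $n_0$ and $n_\pi$ from their neighbors.

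*Step 1: the equations.* On the circle, put
$$\mathcal L=\{k\theta:1\le k\le N\},\qquad \mathcal V=\mathcal L+\pi,\qquad \Xi=\mathcal L\cup\mathcal V.$$
We call $k$ the *index* of $k\theta$ and of $k\theta+\pi$. Let $\alpha<0<\beta$ be the neighbors of $0$ in $\Xi$. By Proposition A.1, there are arbitrarily large $N$ for which both lie in $\mathcal V$. Then the neighbors $\pi+\alpha$ and $\pi+\beta$ of $\pi$ lie in $\mathcal L$.

Take such an $N$ so large that all gaps of $\mathcal L$ are shorter than $\pi/4$ and $r^{k_0}>2$, where $k_0$ is the smaller of the indices of $\alpha$ and $\beta$. Put
$$s=\min_{\Xi}|\sin\xi|,\qquad \rho_k=(s/4r)^k,\qquad c=s\rho_N/2r,$$
$$F_\xi=\{x\in\overline D_3:n_\xi\cdot x\le-c\}.$$
Let $(X_\xi)_{\xi\in\Xi}$ be the greatest solution of the following equations, one for each $\xi\in\Xi-\theta$:
$$X_{\xi+\theta}=\operatorname{test}(F_{\xi+\theta},\{n_{\xi+\theta}\cdot x<0\})\vee\big(\operatorname{test}(\overline D_1,D_2)\wedge\Psi_\xi\big),$$
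$$\Psi_\xi=\begin{cases}\Diamond X_\xi&\text{if }\sin\xi>0,\\ \Box X_\xi&\text{if }\sin\xi<0,\\ \Diamond(X_{\xi+\alpha}\wedge X_{\xi+\beta})&\text{if }\xi\in\{0,\pi\}.\end{cases}$$

*Step 2: the outer values.* Let $m_\xi$ be the supremum of $n_\xi\cdot x$ over $X_\xi^+\cup\{0\}$. Then $0\le m_\xi\le2$. By (6), $m_{\xi+\theta}\le m_\xi/r$ when $\sin\xi\ne0$.

For $\xi\in\{0,\pi\}$, the vector $n_\xi$ is a positive combination of $n_{\xi+\alpha}$ and $n_{\xi+\beta}$ with coefficient sum at most $2$. Hence $m_{\xi+\theta}\le(2/r)\max(m_{\xi+\alpha},m_{\xi+\beta})$. For $m_*=\max(m_\theta,m_{\pi+\theta})$ these inequalities give $m_*\le2r^{-k_0}m_*$, so $m_*=0$. Therefore
$$X_\xi^+\subset\{n_\xi\cdot x\le0\}\qquad(\xi\in\Xi). \tag{7}$$

*Step 3: the inner values.* For an arc $I$, let $K(I)=\{x:n_\xi\cdot x\le0\text{ for all }\xi\in I\}$. If $I$ is closed and shorter than $\pi$, its two endpoints suffice to define $K(I)$.

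For $\xi\in\mathcal L$, let $I_\xi$ be the closed arc running counterclockwise from $\xi$ to the next point of $\mathcal V$. For $\xi\in\mathcal V$, let it run clockwise to the next point of $\mathcal L$. We claim that, for $\xi$ of index $k$,
$$X_\xi^-\supset Y_\xi:=F_\xi\cup\big(K(I_\xi)\cap\overline D_{\rho_k}\big). \tag{8}$$
It suffices to show that the family $Y$ is contained in its image under the inner equations.

Let $\xi\in\Xi-\theta$ have index $k$, where $0\le k<N$, and let $x\in Y_{\xi+\theta}\setminus F_{\xi+\theta}$. Then $x\in\overline D_1$, and we must show $x\in\Psi_\xi(Y)$. The point $y=Ax$ satisfies
$$y\in K(I_{\xi+\theta}-\theta),\qquad |y|\le s\rho_k/4,\qquad -rc<n_\xi\cdot y\le0 .$$
Shifting $\mathcal L$ and $\mathcal V$ by $-\theta$ only deletes the points of index $N$ and inserts $0$ and $\pi$ respectively. So for $k\ge1$ the arc $I_{\xi+\theta}-\theta$ contains the part of $I_\xi$ lying in the same closed half-circle, upper or lower, as $\xi$.

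- *Case $\sin\xi<0$.* The first point of $\Xi$ in the lower half-circle is $\pi+\beta\in\mathcal L$, and the last is $\alpha\in\mathcal V$. So $I_\xi$ stays in that half-circle. Thus $y$, $b$ and all successors $y+wb$ lie in $K(I_\xi)$. If $w\le c/s$, the successor has norm at most $\rho_k$. Otherwise it lies in $F_\xi$. Hence $x\in\Box Y_\xi$.

- *Case $\sin\xi>0$.* If $I_\xi\subset[0,\pi]$, take $w=0$. Otherwise $I_\xi$ has an interior point $\xi_0\in\{0,\pi\}$, and $n_{\xi_0}\cdot y\le0$. Take $w=-n_\xi\cdot y/\sin\xi\in[0,\rho_k/4]$. Then $y'=y+wb$ satisfies $n_\xi\cdot y'=0$ and $n_{\xi_0}\cdot y'\le0$. Since $n_{\xi_0}$ is a positive combination of the two endpoint normals, $y'\in K(I_\xi)$. Also $|y'|\le\rho_k$. Hence $x\in\Diamond Y_\xi$.

- *Case $\xi=0$.* The arc $I_\theta-\theta$ contains $[0,\beta]$. Take $w=-n_\beta\cdot y/\sin\beta\in[0,1/4]$. Then $y'=y+wb$ satisfies $n_\beta\cdot y'=0$ and $-rc<n_0\cdot y'\le0$. So $|y'|\le rc/s<\rho_N$ and $y'\in K([\beta-\pi,\beta])$. This arc contains $I_\alpha$ and $I_\beta$, because both run clockwise. Hence $y'\in Y_\alpha\cap Y_\beta$.

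- *Case $\xi=\pi$.* The shifted arc contains $[\pi+\alpha,\pi]$. Choose $w\in[0,1/4]$ with $n_{\pi+\alpha}\cdot y'=0$. As before, $|y'|<\rho_N$ and $y'\in K([\pi+\alpha,2\pi+\alpha])$. This arc contains the counterclockwise arcs $I_{\pi+\alpha}$ and $I_{\pi+\beta}$. Hence $y'\in Y_{\pi+\alpha}\cap Y_{\pi+\beta}$.

This proves (8).

*Step 4: the rays.* Suppose the counterclockwise arc $I$ from $i\theta\in\mathcal L$ to $j\theta+\pi\in\mathcal V$ is shorter than $\pi$. It contains both $I_{i\theta}$ and $I_{j\theta+\pi}$. By (7) and (8), $X_{i\theta}\wedge X_{j\theta+\pi}$ is a witness for $K(I)$ at $0$.

Since $v_k$ has direction $k\theta-\pi/2$, the cone $K(I)$ is the closed sector from $R_j$ counterclockwise to $R_i$. Every sector of angle less than $\pi$ between two distinct rays among $R_1,\dots,R_N$ arises in this way. Taking Boolean combinations, we find that $\{0\}$, these rays, and the open sectors between consecutive rays are all sharp at $0$. As $N$ is arbitrarily large, every $R_k$ is sharp.

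*Step 5: the points.* Step 4 gives a finite partition of the plane into convex cells that are sharp at $0$, one of which is $\{0\}$. We show that any finite convex partition sharp at $p$ has a preimage under $x\mapsto Ax$ that is sharp at $A^{-1}p$.

For distinct cells write $C'\prec C$ if $C-C'$ contains a positive multiple of $b$. The set $C-C'$ is convex and misses $0$, so $C'\prec C$ and $C\prec C'$ cannot both hold. With witnesses $\varphi_C$, put
$$\psi_C=\Diamond\varphi_C\wedge\bigwedge_{C'\prec C}\neg\Diamond\varphi_{C'} .$$
Let $Ax$ be near $p$. If $Ax\in C$, then $Ax\in\varphi_C^-$, and a successor in another cell $C'$ would give $C\prec C'$. Hence $x\in\psi_C^-$.

Conversely, suppose $x\in\psi_C^+$ and $Ax\in C'\ne C$. Some successor lies in $C$, so $C'\prec C$. But $x\in(\Diamond\varphi_{C'})^-$, a contradiction.

Replacing $b$ by $-b$ in the definition of $\prec$ gives the same statement for $x\mapsto Ax+2b$. Pull the partition at $0$ back once under this map, and then $k-1$ times under $A$. The result is sharp at $2v_k$ and has $\{2v_k\}$ as a cell. This proves Theorem 5.3 in case (C). ∎

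## 6 Undecidability with two unstable modes

**Theorem 6.1.** *Let (1) be a stabilizable single-input system satisfying (R) or (C), and let $\epsilon>0$. There are finitely many atoms, and a computable map $\mathcal M\mapsto\varphi_{\mathcal M}$ from Turing machines to alternation-free formulas over these atoms, such that:*

1. *if $\mathcal M$ halts on the blank tape, then $\varphi_{\mathcal M}^-$ contains every state of (1) that can be steered to the origin;*
2. *otherwise, $\varphi_{\mathcal M}^+$ is empty.*

*If $n=2$, the atoms are bounded. For every $n$, no fully complete model at a state that can be steered to the origin is effective, whatever its precision.*

*Proof.* We work in (2). Let $\varphi_k$ be a witness for $R_k$ at $0$, and put
$$J=\{j\ge3:\lambda_j>0,\ \lambda_{j-1}>0\}.$$

*Multiplication.* For $k\ge1$ the vectors $v_k$ and $b$ are independent. So the only successor of $sv_{k+1}$ on $R_k$ is $sv_k$. By (3), a move from $tv_2$ to $sv_j$ requires exactly $t=\lambda_js$ and $w=\Delta\lambda_{j-1}s$. This input is admissible if $j\in J$ and $s>0$ is small. Define
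$$\Lambda_j(X)=\varphi_2\wedge\Diamond\big(\varphi_j\wedge\Diamond(\varphi_{j-1}\wedge\cdots\wedge\Diamond(\varphi_3\wedge\Diamond X)\cdots)\big).$$
For each $j\in J$ there is thus $s_j>0$ such that both values of $\Lambda_j(S)$ equal $\lambda_jS$ for every $S\subset(0,s_j]v_2$.

*The grid.* By Proposition A.2, $J$ is infinite and contains $i,j$ for which $\lambda_i,\lambda_j\in(0,1)$ are multiplicatively independent. Since $\lambda_l\to0$, for large $l\in J$ both values of
$$o=\varphi_2\wedge\Diamond\{2v_l\}$$
are the single point $2\lambda_lv_2$, and $2\lambda_l\le\min(s_i,s_j)$. Here $\{2v_l\}$ stands for its formula from Theorem 5.3. The points
$$g(p,t)=2\lambda_l\lambda_i^p\lambda_j^t\,v_2,\qquad p,t=0,1,2,\dots,$$
are distinct. On subsets of this grid, $\mathsf L=\Lambda_i$ increases $p$ by one and $\mathsf T=\Lambda_j$ increases $t$ by one. None of these choices depends on $\mathcal M$.

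*The computation.* Write the configurations of $\mathcal M$ on a two-sided tape, with the control state attached to the scanned symbol. Each symbol is determined by the three nearest symbols at the preceding time, through a finite rule $\delta$. Halting configurations repeat forever.

Let the head start at position $0$, and let $c(p,t)$ be the symbol at position $p-t-2$ at time $t$. Then $c(2,0)$ is the starting symbol. The symbol $c(p,t)$ is blank if $p\le1$, or if $t=0$ and $p\ge3$. For $p\ge2$,
$$c(p,t+1)=\delta\big(c(p-2,t),c(p-1,t),c(p,t)\big).$$
Put $I_{\rm start}=\mathsf L^2o$ and
$$I_{\rm blank}=\mu X.(o\vee\mathsf Lo\vee\mathsf TX)\ \vee\ \mu X.(\mathsf L^3o\vee\mathsf LX).$$
Let $I_a$ be false for all other symbols. Consider the least solution of
$$X_a=I_a\vee\bigvee_{\delta(a_0,a_1,a_2)=a}\mathsf T\big(\mathsf L^2X_{a_0}\wedge\mathsf LX_{a_1}\wedge X_{a_2}\big).$$
The sets $\{g(p,t):c(p,t)=a\}$ solve both the inner and the outer equations. By induction on $t$, every solution contains them. They are therefore both values of the $X_a$. Finally put
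$$\varphi_{\mathcal M}=\mu Y.\Big(\bigvee_{a\text{ halting}}X_a\ \vee\ \Diamond Y\Big).$$
If $\mathcal M$ does not halt, its outer value is empty. If $\mathcal M$ halts, some grid point carries a halting symbol, and that point is reachable from $x_c$. This proves 1 and 2.

Each fixed point system above contains the others only as closed subformulas, so $\varphi_{\mathcal M}$ is alternation-free. By Proposition 3.3, it holds at the initial state of a model as in the statement exactly when $\mathcal M$ halts. ∎

**Result 6.2.** *Let $\dot x=A_cx+B_cu$, $|u|\le1$, be a stabilizable single-input system with real algebraic coefficients and no eigenvalue on the imaginary axis. Let $d$ eigenvalues have positive real part, and let the input be held over a rational period $\tau>0$. For every $\epsilon>0$, consider fully complete models at the origin with precision $\epsilon$.*

1. *A finite model exists if and only if $d=0$. The same is true of countable models.*
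2. *An effective model exists if and only if $d\le1$.*

*Proof.* The sampled system is hyperbolic, has computable entries, and has $d$ unstable modes. Since $\pi$ is transcendental, no two eigenvalues of $A_c$ differ by a nonzero integer multiple of $2\pi i/\tau$. Under this condition sampling preserves stabilizability [18, Section 3.2].

Suppose $d\ge2$. If all unstable eigenvalues of $A_c$ are real, (R) holds. Otherwise one has an algebraic imaginary part $\omega\ne0$. Then $\tau\omega/\pi$ is irrational, and (C) holds. Now apply Proposition 4.1 and Theorems 4.2 and 6.1. ∎

## 7 Interpretation of trimming

Let $0<\rho<1$. Define $\varphi^-_\rho$ like $\varphi^-$, except that $\Diamond$ ranges only over the trimmed inputs $(1-\rho)U$. Define $\varphi^+_\rho$ like $\varphi^+$, except that $\Box$ ranges only over those inputs. The next proposition adapts the construction of [1,6] to our setting.

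**Proposition 7.1.** *Let (1) be stabilizable and hyperbolic, and fix $\epsilon>0$ and $0<\rho<1$. There is an algorithm that terminates on every closed formula with bounded atoms, accepts if $0\in\varphi_\rho^-$, and rejects if $0\notin\varphi_\rho^+$.*

*Proof.* Choose over $\mathbb F$ a matrix $C$, a number $\kappa<1$ and a quadratic norm with
$$|(A+BC)y|_*\le\kappa|y|_*,\qquad \max(\|y\|,\|Cy\|)\le|y|_* .$$
Take a rational $\sigma$ with $0<\sigma\le\min(\epsilon,\rho/2)$, and a rational lattice with covering radius at most $\eta=(1-\kappa)\sigma$. On the lattice, let $q\to q'$ if $|q'-Aq-Bv|_*\le\eta$ for some $v\in(1-\sigma)U$.

Relate $x$ and $q$ when $|x-q|_*\le\sigma$. The rule $u-v=C(x-q)$ matches each trimmed plant move with a model move, and each model move with an admissible plant move. The proof of Proposition 3.3 then places truth in this model between $\varphi^-_\rho$ and $\varphi^+_\rho$.

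The stable component of the states reachable from $0$ is bounded. In a norm expanded by $A$, an unstable component that exceeds a suitable computable threshold stays beyond it. Take the threshold so large that all atoms are false there, and merge those states into one looping state. This preserves the truth of the formula and leaves a finite computable graph. ∎

For planar systems satisfying the hypotheses of Theorem 6.1, such an algorithm therefore exists for every $\rho>0$ and does not exist for $\rho=0$.

**Remark 7.2.** The use of both modalities is essential. Suppose a formula has bounded atoms, no $\Box$, and negation only on atoms. The map $x\mapsto(1-\rho)x$ turns admissible moves into trimmed moves. For small $\rho$, it therefore maps the inner value at precision $2\epsilon$ into $\varphi^-_\rho$ at precision $\epsilon$. Also $\varphi_\rho^+=\varphi^+$. So Proposition 7.1 decides these formulas up to precision $2\epsilon$ without trimming. The undecidability concerns branching properties, which bisimulation must also preserve.

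## 8 Example

The example of [1] has
$$A_c=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad B_c=\begin{pmatrix}0\\1\end{pmatrix},\qquad\tau=1 .$$
With held inputs, $A=eA_c$ and $B=(1,e)^{\mathsf T}$. This pair is controllable and satisfies (R). For inputs in $[-5,5]$ it therefore has no effective fully complete model at the origin. By contrast, the linearized inverted pendulum $\ddot x=x+u$ has one unstable mode and has such a model at every precision.

The next example shows that undecidability can also occur with several inputs and without a hold.

**Proposition 8.1.** *Sample $\dot x=x+u$ in $\mathbb R^3$ with a rational period $\tau>0$, allowing all piecewise continuous inputs in $[-1,1]^3$. No fully complete model at the origin is effective.*

*Proof.* Put $a=e^\tau$ and $p=\frac{a-1}{a+1}(1,1,1)$. The successors of $x$ form the cube $ax+(a-1)[-1,1]^3$, and every state is reachable from $0$. For $\sigma=\pm1$, a move from $\sigma p+y$ to $-\sigma p+y'$ is possible exactly when
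$$\sigma(y'-ay)\in[0,2a-2]^3. \tag{9}$$

For a nonzero row $\ell\ge0$ over $\mathbb F$, let $H_\sigma(c)=\{\sigma p+y:\ell y\le c\}$. Then $\Diamond H_-(c)=H_+(c/a)$ and $\Box H_+(c)=H_-(c/a)$. For large $c$, both values of $\nu X.(H_+(c)\wedge\Diamond\Box X)$ equal $H_+(0)$. Thus $H_+(0)$ and $H_-(0)$ are exact. Exchanging the modalities handles $\ell\le0$. Hence every plane over $\mathbb F$ through $\pm p$ with a nonnegative normal is exact. So is every line over $\mathbb F$ through $\pm p$ whose direction has entries of both signs, being the intersection of two such planes.

Suppose directions $g$ and $g'$ agree in two coordinates, and these two have opposite signs. By (9), a move from $\sigma p+sg$ to $-\sigma p+s'g'$ forces $s'=as$. For small $s>0$ it is possible if $\sigma(g'-g)\ge0$. Inserting a move with $g'=g$ before or after it, we can reset the remaining coordinate of the direction arbitrarily in two steps. For $k>0$, the four resets
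$$(1,-1,1)\to(-1,-1,1)\to(-1,-k,1)\to(k,-k,1)\to(k,-k,k)$$
multiply the distance from $p$ by $ka^8$. Choosing $ka^8=2$ and $ka^8=3$ gives operators that divide small distances along the ray by $2$ and by $3$. The same works with all directions negated.

Applying $\Diamond$ and $\Box$ to the exact half-spaces $x_1\le c$ and $x_1\ge c$ gives both half-spaces at each threshold $(c\pm(a-1))/a$. Starting from $p_1$, we obtain a threshold different from $p_1$. Pulling it back along the two-cycle $\pm p_1$ brings it arbitrarily close to $p_1$ without reaching it. The corresponding plane cuts the line through $p$ with direction $(1,-1,1)$ in an exact point close to $p$ and distinct from it. The grid and computation in the proof of Theorem 6.1 now apply. ∎

## 9 Conclusion

For the sampled single-input systems of Result 6.2, finite fully complete models cease to exist at the first unstable mode, and effective ones at the second. In the planar case with two unstable modes, the trimming of [1] turns an undecidable problem into a decidable one.

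The negative result uses an input bound that is attained. We have not classified systems with open input sets, systems with two or more unstable modes and either several inputs or no hold, or systems with at most one unstable mode and eigenvalues on the unit circle.

## Appendix

**Proposition A.1.** *Let $\theta/\pi$ be irrational. Let $\alpha<0<\beta$ be the numbers closest to $0$ of the form $k\theta-p\pi$, with $1\le k\le N$ and $p\in\mathbb Z$. For infinitely many $N$, both have odd $p$.*

*Proof.* We use the familiar step from the three gap theorem. As $N$ increases, let $\xi$ be the first new number to enter $(\alpha,\beta)$. The numbers $\xi-\beta<0$ and $\xi-\alpha>0$ have smaller positive indices. Hence $\xi-\beta\le\alpha$ and $\xi-\alpha\ge\beta$, so $\xi=\alpha+\beta$.

Thus at each change one of the two integers $p$ is replaced by their sum. By density, each is replaced infinitely often. For $N=1$ their parities differ. While the parities differ, replacing the odd integer leaves it odd, and replacing the even one makes both odd. The next replacement makes the parities differ again. ∎

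**Proposition A.2.** *Under (R) or (C), the set $J$ is infinite and contains $i,j$ such that $\lambda_i,\lambda_j\in(0,1)$ are multiplicatively independent.*

*Proof.* We first show that ratios of terms with large indices in $J$ have a positive accumulation point.

In case (R), $J$ contains every $j\ge3$. By (3), $\lambda_{j+1}/\lambda_j\to\max(\kappa_1,\kappa_2)>0$. The ratios are strictly decreasing, because $\lambda_j^2-\lambda_{j+1}\lambda_{j-1}=\Delta^{j-1}>0$.

In case (C), an index $j\ge3$ lies in $J$ exactly when $j\theta$ lies in the nonempty open arc
$$\Theta=\{t:\sin t/\sin\theta>0,\ \sin(t-\theta)/\sin\theta>0\}.$$
So $J$ is infinite. Choose $k\ge1$ with $\Theta\cap(\Theta-k\theta)\ne\emptyset$. For large $j$ with $j,j+k\in J$, the ratios
$$\lambda_{j+k}/\lambda_j=r^{-k}(\cos k\theta+\sin k\theta\cot j\theta)$$
are dense in an interval of positive numbers.

Suppose now that the proposition fails. Since $\lambda_j\to0$, all $\lambda_j$ with large $j\in J$ are rational powers of one of them, say $g\in(0,1)$. They lie in the finitely generated field $F=\mathbb Q(\kappa_1+\kappa_2,\Delta)$. It suffices to show that the group $G=F\cap g^{\mathbb Q}$ is discrete in $(0,\infty)$.

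The elements of $F$ algebraic over $\mathbb Q(g)$ form a finite extension, of some degree $D$. If $g$ is transcendental, then $g^{p/q}$, with $p/q$ in lowest terms, has degree $q$ over $\mathbb Q(g)$. So $q\le D$ for elements of $G$. If $g$ is algebraic, the elements $g^t\in G$ with $0\le t\le1$ have bounded degree and bounded Weil height. By Northcott's theorem [19, Theorem 1.6.8], there are only finitely many such numbers. In both cases $G$ is discrete, which contradicts the accumulation of the ratios. ∎

## References

1. S. A. Adimoolam. Parametrization of completeness in symbolic abstraction of bounded input linear systems. arXiv:1402.3928, 2014.
2. A. Girard, G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automatic Control* 52, 2007.
3. A. Girard. Approximately bisimilar finite abstractions of stable linear systems. HSCC, 2007.
4. G. Pola, A. Girard, P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.
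5. P. Tabuada, G. J. Pappas. Model checking LTL over controllable linear systems is decidable. HSCC, 2003.
6. P. Tabuada. An approximate simulation approach to symbolic control. *IEEE Trans. Automatic Control* 53, 2008.
7. J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.
8. J. Liu. Closing the gap between discrete abstractions and continuous control: completeness via robustness and controllability. FORMATS, 2021.
9. A. Saoud, A. Makdesi, M. Maghenem, A. Girard, M. Arcak. Complete abstractions of monotone control systems: from model-based to data-driven systems. arXiv:2608.06689, 2026.
10. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.
11. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. HSCC, 2019.
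12. J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.
13. T. A. Henzinger, J.-F. Raskin. Robust undecidability of timed and hybrid systems. HSCC, 2000.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
16. D. Kozen. Results on the propositional μ-calculus. *Theoretical Computer Science* 27, 1983.
17. L. de Alfaro, M. Faella, M. Stoelinga. Linear and branching system metrics. *IEEE Trans. Software Engineering* 35, 2009.
18. T. Chen, B. Francis. *Optimal Sampled-Data Control Systems.* Springer, 1995.
19. E. Bombieri, W. Gubler. *Heights in Diophantine Geometry.* Cambridge University Press, 2006.
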